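\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bk}{\mathbf k}
\newcommand{\bT}{\mathbf T}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\aver}[1]{\langle #1\rangle}

\title{Sharp resolution of inverse data matching\\ with Wasserstein metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
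We determine the resolution of linear inverse data matching when noise is measured in the Wasserstein metric $W_p$, $1\le p<\infty$, without linearizing the metric or assuming pointwise bounds on the data. First, we show that for each unknown in a Sobolev ball and each noise level, the optimal reconstruction error is given, up to constants, by a packing problem for the masses that the datum assigns to dyadic cubes. Both $W_p$ matching and a data-driven frequency cutoff attain this error. Second, we solve the packing problem for bounded data and in the worst case. For an operator that smooths by $\alpha$ derivatives and an unknown in $\cH^\beta(\bbR^d)$, the linearization of $W_2$ predicts the resolution $\delta^{1/(\alpha+\beta+1)}$ at noise level $\delta$. We prove that this is correct for a fixed bounded datum exactly when $d\le2$ or $\alpha+\beta\ge d/2$, and in the worst case exactly when $\alpha+\beta>d/2$. We find the correct law in all other cases.
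\end{abstract}

\section{Introduction}
\label{SEC:Intro}

We study how accurately a function $m:\bbR^d\to\bbR$ ($d\ge1$) can be recovered from a noisy version $g_\delta$ of the datum $g$ in the model
\begin{equation}\label{EQ:IP}
	Am=g.
\end{equation}
The linear forward operator $A$ smooths by $\alpha\ge0$ derivatives, the unknown belongs to the Sobolev space $\cH^\beta$ with $\beta>0$, and $g$ is a probability density. In Wasserstein data matching, the reconstruction is a minimizer, over a set of admissible unknowns, of
\begin{equation}\label{EQ:Obj}
	\Phi_{W_p}(m):=\frac1p W_p^p(Am,g_\delta).
\end{equation}
The case $p=2$ has received particular attention in seismic imaging~\cite{EnFr,EnFrYa}.

Engquist, Ren and Yang~\cite[Theorem 3.1]{EnReYa} proved an upper bound for the reconstruction error under additive noise of size $\delta$ in $\cH^s$. Their bound corresponds to the spatial resolution $\delta^{1/(\alpha+\beta-s)}$. Since $W_2$ linearizes to a weighted $\dot\cH^{-1}$ norm, they inferred for $W_2$ matching the resolution
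\begin{equation}\label{EQ:Prediction}
	\eps\sim\delta^{\frac{1}{\alpha+\beta+1}}.
\end{equation}
Their theorem does not cover the metric $W_2$ itself, gives no lower bound, and does not quantify the influence of the datum, which enters through the weight.

The inequalities of Loeper~\cite{Loeper} and Peyre~\cite{Peyre} compare $W_2$ with $\dot\cH^{-1}$ for bounded densities; see also~\cite[Section 5.5]{Santambrogio}. Combined with interpolation, they give the upper bound in~\eqref{EQ:Prediction} for minimizers of~\eqref{EQ:Obj} when $\alpha+\beta>d/2$. Niles-Weed and Berthet~\cite{NiBe} obtained wavelet versions for $W_p$. Closest to our subject, Hong, Kobzar and Ren~\cite{HoKoRe} bounded $W_p$ by weighted norms of Fourier coefficients, with lower bounds that improve with $p$ for bounded densities, and applied these bounds to computational inversion. In statistics, Chae and Walker~\cite{ChWa} and Chae~\cite{Chae} bounded Lebesgue distances between smooth densities by powers of the Wasserstein distance, and Chao and Dobriban~\cite{ChDo} found the minimax rate for pointwise estimation of a H\"older density under $W_p$ contamination. Cinti and Otto~\cite{CiOt} and Ledoux~\cite{Ledoux} proved nonlinear interpolation inequalities which show that, on the high peaks of a density, its Wasserstein distance to a uniform reference measure scales differently from the linearization.

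Our objective is a two-sided resolution theorem for $W_p$ itself. The main result, Theorem~\ref{THM:Main}, identifies the optimal error \emph{for each individual unknown and at every noise level}, with constants that depend on neither. It holds for all $d$, $\alpha$, $\beta$ and finite $p$. The exact datum may vanish or be unbounded, and the noisy datum may be any probability measure. The theorem also allows additive $\cH^s$ noise, and so recovers the estimate of~\cite{EnReYa}. To our knowledge, no such characterization was known. One consequence is that~\eqref{EQ:Prediction} fails as $\delta\to0$, even for a Gaussian datum, if $d\ge3$ and $\alpha+\beta<d/2$.

Section~\ref{SEC:Setup} fixes the setting and introduces the packing problem. In Section~\ref{SEC:Res} we prove the resolution theorem. In Section~\ref{SEC:Laws} we derive explicit resolution laws from it, first for a fixed bounded datum and then in the worst case. Section~\ref{SEC:Concl} contains some final comments.

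\section{Background and problem setup}
\label{SEC:Setup}

Let $1\le p<\infty$. For probability measures $\mu$ and $\nu$ on $\bbR^d$, set
\[
	W_p^p(\mu,\nu):=\min_\pi\int|\bx-\by|^p\,d\pi(\bx,\by)\in[0,\infty],
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$~\cite{Villani}. Mixing an optimal coupling with the identity coupling gives
\begin{equation}\label{EQ:Convex}
	W_p^p\big(\mu,(1-\theta)\mu+\theta\nu\big)\le\theta\,W_p^p(\mu,\nu),\qquad 0\le\theta\le1.
\end{equation}
We identify a density $g$ with its measure and write $g(Q)=\int_Qg\,d\bx$.

The norm of $\cH^t=\cH^t(\bbR^d)$ is $\|v\|_{\cH^t}=\|\aver{\bxi}^t\widehat v\|_{L^2}$, where $\aver{\bxi}=(1+|\bxi|^2)^{1/2}$. Throughout,
\[
	\alpha\ge0,\qquad\beta>0,\qquad\gamma:=\alpha+\beta.
\]
We assume that $A:L^2\to\cH^\alpha$ is an isomorphism of real spaces which restricts to an isomorphism $\cH^\beta\to\cH^\gamma$, and that both maps and their inverses have norm at most $\Lambda$. This includes the operators with symbol $\widehat A\sim\aver{\bxi}^{-\alpha}$ of~\cite{EnReYa}, but $A$ need not be a Fourier multiplier. We fix an a priori bound $M\ge1$ and set
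\[
	\cM_M:=\{m:\ \|m\|_{\cH^\beta}\le M,\ Am\text{ is a probability density}\}.
\]
Until Section~\ref{SEC:Laws}, the constants implicit in $\lesssim$, $\gtrsim$ and $\sim$ depend only on $d,p,\alpha,\beta,\Lambda$, and on $s$ where it appears.

Let $\Pi_h$ be the Fourier multiplier whose symbol is the indicator of $\{|\bxi|\le1/h\}$. It maps finite measures into every $\cH^t$. The truncated inverse of $A$ is $R_h:=A^{-1}\Pi_h$. In this notation, the estimate of~\cite{EnReYa} for additive noise $\chi$ with $\|\chi\|_{\cH^s}\le\sigma\le M$ and $s\le\alpha$ reads
\begin{equation}\label{EQ:ERY}
	\|m-R_h(g+\chi)\|_{L^2}\lesssim M^{\frac{\alpha-s}{\gamma-s}}\sigma^{\frac{\beta}{\gamma-s}},\qquad h=(\sigma/M)^{\frac1{\gamma-s}}.
\end{equation}

\paragraph{The packing problem.} A dyadic cube is a set $\ell(\bk+[0,1)^d)$ with $\ell\in2^{\bbZ}$ and $\bk\in\bbZ^d$. Let $\mu$ be a probability measure and $h\in2^\bbZ$. An \emph{$h$-packing} of $\mu$ is a finite family $(Q_i,w_i)$ of disjoint dyadic cubes with sides $\ell_i\ge h$ and weights $0<w_i\le\mu(Q_i)$. We call $Q_i$ \emph{fine} if $\ell_i=h$ and \emph{coarse} otherwise. The \emph{cost} of the packing is $\sum_ic_i$, where
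\begin{equation}\label{EQ:Cost}
	c_i:=\begin{cases}
		h^p\,w_i^p/\mu(Q_i)^{p-1},& Q_i\text{ fine},\\
		\ell_i^p\,w_i,& Q_i\text{ coarse}.
	\end{cases}
\end{equation}
The first line is the price of shifting the mass in $Q_i$ by the fraction $w_i/\mu(Q_i)$ of its side. The second is the order of the price of gathering a mass $w_i$ from $Q_i$ into a single peak. For $\delta>0$ we define
\begin{equation}\label{EQ:Gamma}
	\Gamma_\mu(h,\delta):=\sup\big\{\|w\|_{\ell^2}:\ (Q_i,w_i)\text{ is an $h$-packing of $\mu$ of cost at most }\delta^p\big\}.
\end{equation}
Clearly $0<\Gamma_\mu\le1$. Dividing all weights by $K\ge1$ shows that
\begin{equation}\label{EQ:Slack}
	\text{an $h$-packing of cost at most $K\delta^p$ satisfies }\ \|w\|_{\ell^2}\le K\,\Gamma_\mu(h,\delta).
\end{equation}
For dyadic $h'<h$, cut each fine cube into cubes of side $h'$ and share its weight in proportion to $\mu$, discarding cubes of zero mass. This does not increase the cost, so the Cauchy--Schwarz inequality gives
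\begin{equation}\label{EQ:Mono}
	\Gamma_\mu(h',\delta)\ge(h'/h)^{d/2}\,\Gamma_\mu(h,\delta).
\end{equation}

We define the \emph{resolution} of $\mu$ at noise level $\delta$ by
\begin{equation}\label{EQ:Resolution}
	\eps_\mu(\delta):=\min\big\{h\in2^\bbZ:\ \Gamma_\mu(h,\delta)\le Mh^{\gamma+d/2}\big\}.
\end{equation}
By~\eqref{EQ:Mono}, the ratio $\Gamma_\mu(h,\delta)/h^{\gamma+d/2}$ is multiplied by at least $2^\gamma$ when $h$ is halved. Hence the minimum exists, and it is at most $1$ because $M\ge1$. For the same reason, for dyadic $h$ and $K\ge1$,
\begin{equation}\label{EQ:Criterion}
\begin{aligned}
	\Gamma_\mu(h,\delta)\le KMh^{\gamma+d/2}\quad&\Longrightarrow\quad\eps_\mu(\delta)\le2K^{1/\gamma}h,\\
	\Gamma_\mu(h,\delta)\ge K^{-1}Mh^{\gamma+d/2}\quad&\Longrightarrow\quad\eps_\mu(\delta)\ge K^{-1/\gamma}h.
\end{aligned}
\end{equation}

\paragraph{Local Sobolev estimates.} The letter $q$ always denotes a dyadic cube of side $1$, and $kq$ is the concentric cube of side $k$. Fix smooth functions $\eta,\zeta$ with values in $[0,1]$ such that, for $q_0=[0,1)^d$, we have $\eta=1$ on $q_0$ and $\zeta=1$ on $3q_0$, while their supports lie in the interiors of $3q_0$ and $5q_0$ respectively. Their translates to $q$ are $\eta_q$ and $\zeta_q$.

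Let $[v]_{t,D}$ be the Sobolev--Slobodeckij seminorm of order $t$ on $D$, with $[v]_{0,D}=\|v\|_{L^2(D)}$, and let $[v]_t=[v]_{t,\bbR^d}$. Thus $\|v\|_{\cH^t}\sim[v]_0+[v]_t$. We use three standard facts.
\begin{itemize}
\item[(S1)] If $t>0$ and $v\in\cH^t(5q)$, then $\|v-P\|_{\cH^t(5q)}\le C_{d,t}[v]_{t,5q}$ for some polynomial $P$ of degree less than $t$. This is the Bramble--Hilbert lemma, proved for all real $t>0$ in~\cite{DuSc}.
\item[(S2)] If each $v_q$ is supported in $3q$, then $\|\sum_qv_q\|_{\cH^\gamma}^2\lesssim\sum_q\|v_q\|_{\cH^\gamma}^2$.
\item[(S3)] Multiplication by a smooth function with bounded derivatives of all orders $\ge0$ is bounded on $\cH^\gamma$. So is composition with a smooth diffeomorphism that equals the identity outside a compact set. The norms are controlled by finitely many derivatives of the function, or of the diffeomorphism and its inverse.
\end{itemize}
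Facts (S2) and (S3) follow by interpolation from integer orders; for (S2) one interpolates the map $(v_q)\mapsto\sum_q\zeta_qv_q$.

\section{Resolution analysis in non-asymptotic regime}
\label{SEC:Res}

We first show that $\Gamma_\mu$ controls the low-frequency content of any transport noise. We then show that every packing is realized by a perturbation with the required smoothness. Together these give the resolution theorem.

\subsection{Frequency response to transport noise}

A transport plan may build many peaks out of overlapping regions of very different sizes. The following lemma reduces this situation to disjoint cubes.

\begin{lemma}\label{LEM:Gather}
Let $\mu$ be a probability measure, and let $\mu_i$ be at most countably many nonnegative measures with masses $n_i$ and $\sum_i\mu_i\le\mu$. Suppose that for some points $\by_i$ and some $K\ge1$,
\[
	\sum_i\int(1+|\bx-\by_i|)^p\,d\mu_i(\bx)\le K\delta^p.
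\]
Then $\|n\|_{\ell^2}\lesssim K\,\Gamma_\mu(1,\delta)$.
\end{lemma}

\begin{proof}
We may assume that the family is finite and all $n_i>0$. Define $r_i>1$ by
\[
	r_i^p=\frac2{n_i}\int(1+|\bx-\by_i|)^p\,d\mu_i.
\]
By Markov's inequality, the closed ball of radius $r_i$ about $\by_i$ has $\mu_i$-measure at least $n_i/2$. It is covered by $3^d$ dyadic cubes of side $\ell_i\in[r_i,2r_i)$. One of them, $Q_i$, therefore satisfies $a_i:=\mu_i(Q_i)\ge n_i/(2\cdot3^d)$. Put
\[
	E:=\sum_i\ell_i^pa_i\le2^{p+1}K\delta^p,\qquad S:=\sum_ia_i^2,\qquad\lambda:=\frac S{2E},\qquad I:=\{i:\ a_i\ge\lambda\ell_i^p\}.
\]
Since $\sum_{i\notin I}a_i^2\le\lambda E=S/2$, we have $\sum_{i\in I}a_i^2\ge S/2$.

Let $U_j$ be the distinct maximal cubes among the $Q_i$ with $i\in I$. They are disjoint. Give them the weights
\[
	z_j:=\Big(\sum_{i\in I,\ Q_i\subset U_j}a_i^2\Big)^{1/2}\le\sum_i\mu_i(U_j)\le\mu(U_j).
\]
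Each $U_j$ equals some $Q_i$ with $i\in I$, so its side $\ell(U_j)$ satisfies $\lambda\ell(U_j)^p\le z_j$. The $1$-packing $(U_j,z_j)$ thus has cost
\[
	\sum_j\ell(U_j)^pz_j\le\lambda^{-1}\sum_jz_j^2\le S/\lambda=2E,
\]
while $\|z\|_{\ell^2}^2\ge S/2\gtrsim\|n\|_{\ell^2}^2$. The claim follows from~\eqref{EQ:Slack}.
\end{proof}

\begin{proposition}\label{PROP:Upper}
If $\mu,\nu$ are probability measures with $W_p(\mu,\nu)\le\delta$, then for every $h\in2^\bbZ$,
\begin{equation}\label{EQ:Response}
	\|\Pi_h(\mu-\nu)\|_{L^2}\lesssim h^{-d/2}\,\Gamma_\mu(h,\delta)\qquad\text{and}\qquad\Gamma_\nu(h,\delta)\sim\Gamma_\mu(h,\delta).
\end{equation}
\end{proposition}

\begin{proof}
The dilation $\bx\mapsto\bx/h$, with $\delta$ replaced by $\delta/h$, reduces both claims to $h=1$. Write $\Gamma=\Gamma_\mu(1,\delta)$, let $\pi$ be an optimal coupling, and set
\[
	v_q:=\int_{\{\bx\in q\}}\min\{|\bx-\by|,1\}\,d\pi,\qquad n_q:=\pi\{\by\in q,\ |\bx-\by|>1\}.
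\]
We have $v_q\le\mu(q)$, and H\"older's inequality gives $v_q^p\le\mu(q)^{p-1}\int_{\{\bx\in q\}}|\bx-\by|^pd\pi$. Any finite family of pairs $(q,v_q)$ with $v_q>0$ is therefore a packing of cost at most $\delta^p$. Hence $\|v\|_{\ell^2}\le\Gamma$.

Next, let $\mu_q$ be the first marginal of $\pi$ restricted to $\{\by\in q,\ |\bx-\by|>1\}$, and let $\by_q$ be the center of $q$. On this set $1+|\bx-\by_q|\lesssim|\bx-\by|$. Lemma~\ref{LEM:Gather} yields $\|n\|_{\ell^2}\lesssim\Gamma$.

Let $\phi$ have $L^2$ norm $1$ and Fourier support in the unit ball. Put $\phi_q:=\sup_{3q}(|\phi|+|\nabla\phi|)$. Sobolev embedding on each $3q$ gives $\sum_q\phi_q^2\lesssim\|\phi\|_{\cH^{d+2}}^2\lesssim1$. For $\bx\in q$ and $\by\in q'$,
\[
	|\phi(\bx)-\phi(\by)|\le\phi_q\min\{|\bx-\by|,1\}+\phi_{q'}\mathbf 1_{\{|\bx-\by|>1\}}.
\]
Integrating against $\pi$, we get $|\int\phi\,d(\mu-\nu)|\le\sum_q\phi_q(v_q+n_q)\lesssim\Gamma$. The first claim follows by duality.

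For the second claim, let $(Q_i,w_i)$ be a $1$-packing of $\nu$ of cost at most $\delta^p$. For a coarse cube, let $\by_i$ be its center and $\mu_i$ the first marginal of
\[
	\pi_i:=\frac{w_i}{\nu(Q_i)}\mathbf 1_{\{\by\in Q_i\}}\pi.
\]
Then $\mu_i$ has mass $w_i$, $\sum_i\pi_i\le\pi$, and $1+|\bx-\by_i|\lesssim\ell_i+|\bx-\by|$ for $\by\in Q_i$. By Lemma~\ref{LEM:Gather}, the coarse weights have $\ell^2$ norm $\lesssim\Gamma$.

For a fine cube $q$ with weight $w_q$, we use $\nu(q)\le\mu(3q)+n_q$. If $\nu(q)\le2n_q$, then $w_q\le2n_q$, so these weights have $\ell^2$ norm $\lesssim\Gamma$. Otherwise $\nu(q)\le K\mu(q+\bk)$ for some $\bk\in\{-1,0,1\}^d$, where $K=2\cdot3^d$. Group the remaining cubes according to $\bk$. Within each group, the pairs $(q+\bk,w_q/K)$ form a packing of $\mu$ of cost at most $\delta^p$, so the weights of the group have norm at most $K\Gamma$. We conclude that $\Gamma_\nu(1,\delta)\lesssim\Gamma$. The reverse inequality follows by symmetry.
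\end{proof}

\subsection{Smooth perturbations with small transport cost}

For the converse we must keep the datum nonnegative, although it has no positive lower bound. We do so by moving only mass that is already present.

\begin{proposition}\label{PROP:Lower}
Let $g\in\cH^\gamma$ be a probability density and let $h\le1$ be dyadic. Let $(Q_i,w_i)$ be an $h$-packing of $g$ of cost at most $\delta^p$, and put $B:=h^{-\gamma-d/2}\|w\|_{\ell^2}$. Then there is $u\in\cH^\gamma$ such that $g+u$ is a probability density and
\[
	W_p(g,g+u)\lesssim\delta,\qquad\|u\|_{\cH^\gamma}\lesssim B+\|g\|_{\cH^\gamma},\qquad\|u\|_{\cH^\alpha}\gtrsim Bh^\beta.
\]
\end{proposition}

\begin{proof}
The rescaling $v\mapsto h^dv(h\,\cdot)$ preserves masses, divides $W_p$ by $h$ and costs by $h^p$, and multiplies $[v]_t$ by $h^{t+d/2}$. Since $h\le1$, it suffices to treat $h=1$ with the last two estimates replaced by
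\begin{equation}\label{EQ:Goal}
	\|u\|_{\cH^\gamma}\lesssim\|w\|_{\ell^2}+[g]_\gamma,\qquad[u]_\alpha\gtrsim\|w\|_{\ell^2}.
\end{equation}
Choose a unit cube $q_i\subset Q_i$ for each $i$. Split the packing into $2\cdot5^d$ classes, according to the type of $Q_i$ and the position of $q_i$ modulo $5\bbZ^d$, and keep the class whose weights have the largest norm. We may thus assume that the cubes $5q_i$ are disjoint and that the $Q_i$ are either all fine or all coarse.

We need two consequences of (S1). First,
\begin{equation}\label{EQ:Poincare}
	\Big[\sum_if_i\Big]_\alpha^2\gtrsim\sum_i\|f_i\|_{L^2}^2\qquad\text{if each $f_i\in\cH^\alpha$ is supported in $3q_i$}.
\end{equation}
This is clear for $\alpha=0$. For $\alpha>0$, take $P$ from (S1) with $\|f_i-P\|_{L^2(5q_i)}\lesssim[f_i]_{\alpha,5q_i}$. All norms on polynomials of bounded degree are equivalent, and $f_i=0$ on $5q_i\setminus3q_i$. Hence $\|P\|_{L^2(5q_i)}\lesssim\|P\|_{L^2(5q_i\setminus3q_i)}\lesssim[f_i]_{\alpha,5q_i}$, and so $\|f_i\|_{L^2}\lesssim[f_i]_{\alpha,5q_i}$. Summing the squares over the disjoint cubes $5q_i$ proves~\eqref{EQ:Poincare}.

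Second, put $e_q:=[g]_{\gamma,5q}$, so that $\sum_qe_q^2\lesssim[g]_\gamma^2$. For each $q$ there is a polynomial $P_q$ of degree less than $\gamma$ with
\begin{equation}\label{EQ:Local}
	\|g-P_q\|_{\cH^\gamma(5q)}\lesssim e_q,\qquad\|P_q\|_{C^{\lceil\gamma\rceil+1}(5q)}\lesssim\|P_q\|_{L^1(q)}\lesssim g(q)+e_q.
\end{equation}
The last inequality uses $g\ge0$. We also set $G_q:=\int\eta_qg\,d\bx\ge g(q)$.

\emph{Fine cubes.} Index the packing by its cubes $q$. Fix $c_0\in(0,1]$ with $c_0\|\nabla\eta\|_{L^\infty}\le1/2$, and define
\[
	\tau_q:=c_0w_q/G_q\le c_0,\qquad\bT_q(\bx):=\bx+\tau_q\eta_q(\bx)\mathbf e_1,
\]
where $\mathbf e_1$ is the first coordinate vector. The map $\bT_q$ is a diffeomorphism of $\bbR^d$. It is the identity outside the support of $\eta_q$, and hence maps that support onto itself. Moreover, $\bT_q^{-1}-\mathrm{id}$ is $O(\tau_q)$ in every $C^k$ norm, uniformly in $q$. Let
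\[
	L_qv:=(v\circ\bT_q^{-1})\det D\bT_q^{-1}
\]
be the push-forward operator, and set
\[
	u_q:=(L_q-\cI)g=(L_q-\cI)(\zeta_qg),\qquad u:=\sum_qu_q.
\]
Each $u_q$ is supported in $3q$. The function $g+u$ is the push-forward of $g$ under $\bx\mapsto\bx+\sum_q\tau_q\eta_q(\bx)\mathbf e_1$. It is therefore a probability density, and
\[
	W_p^p(g,g+u)\le\sum_q\tau_q^pG_q\le\sum_q\frac{w_q^p}{g(q)^{p-1}}\le\delta^p.
\]
By~\eqref{EQ:Local} and the estimate on $\bT_q^{-1}$, the smooth function $(L_q-\cI)(\zeta_qP_q)$ has $C^{\lceil\gamma\rceil}$ norm $\lesssim\tau_q(g(q)+e_q)\le w_q+e_q$. By (S3), the function $(L_q-\cI)(\zeta_q(g-P_q))$ has $\cH^\gamma$ norm $\lesssim e_q$. Thus $\|u_q\|_{\cH^\gamma}\lesssim w_q+e_q$, and (S2) gives the first estimate in~\eqref{EQ:Goal}. Finally,
\[
	\int u_q\,d\bx=0,\qquad\int x_1u_q\,d\bx=\tau_qG_q=c_0w_q.
\]
Testing $u_q$ against $x_1$ minus its value at the center of $q$ gives $\|u_q\|_{L^2}\gtrsim w_q$. The second estimate in~\eqref{EQ:Goal} now follows from~\eqref{EQ:Poincare}.

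\emph{Coarse cubes.} For each unit cube $q\subset Q_i$ with $g(q)>0$, set
\[
	a_q:=\frac{w_i\,g(q)}{g(Q_i)}\le g(q),\qquad v_q:=3^{-d}\frac{a_q}{G_q}\eta_qg.
\]
Since $\sum_q\eta_q\le3^d$, we have $0\le\sum_qv_q\le g$. The function $\sum_{q\subset Q_i}v_q$ has mass $3^{-d}w_i$ and is supported in $3Q_i$. Fix two different smooth probability densities $\psi^+$ and $\psi^-$ supported in $q_0$, let $\psi_i^\pm$ be their translates to $q_i$, and define
\[
	u^\pm:=3^{-d}\sum_iw_i\psi_i^\pm-\sum_qv_q.
\]
Both $g+u^+$ and $g+u^-$ are probability densities. Each is obtained from $g$ by moving, for every $i$, a mass $3^{-d}w_i$ within $3Q_i$. Hence $W_p^p(g,g+u^\pm)\lesssim\sum_i\ell_i^pw_i\le\delta^p$.

By~\eqref{EQ:Local}, $\|v_q\|_{\cH^\gamma}\lesssim(a_q/G_q)(g(q)+e_q)\le a_q+e_q$. Also $\sum_{q\subset Q_i}a_q^2\le w_i^2$. By (S2), both $u^+$ and $u^-$ satisfy the first estimate in~\eqref{EQ:Goal}. By~\eqref{EQ:Poincare},
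\[
	[u^+-u^-]_\alpha=3^{-d}\Big[\sum_iw_i(\psi_i^+-\psi_i^-)\Big]_\alpha\gtrsim\|w\|_{\ell^2},
\]
so at least one of them also satisfies the second.
\end{proof}

\subsection{Resolution of $W_p$-based inverse matching}

We can now state the main result. Note that $\Phi_{W_p}$ attains its minimum on $\cM_{2M}$ whenever it is finite somewhere on this set. Indeed, a minimizing sequence is bounded in $\cH^\beta$, its data are tight, and $W_p$ is lower semicontinuous under weak convergence.

\begin{theorem}\label{THM:Main}
Let $m\in\cM_M$, $g=Am$, $\delta>0$ and $\eps:=\eps_g(\delta)$. Let $g_\delta$ be any probability measure with $W_p(g,g_\delta)\le\delta$.
\begin{itemize}
\item[(i)] Every $m^*\in\cM_{2M}$ with $W_p(Am^*,g_\delta)\le\delta$, and in particular every minimizer of $\Phi_{W_p}$ on $\cM_{2M}$, satisfies
\[
	\|m-m^*\|_{L^2}\lesssim M\eps^\beta.
\]
\item[(ii)] There is $\widetilde m\in\cM_{2M}$ with $\|\widetilde m-m\|_{\cH^\beta}\le M/2$ such that
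\[
	W_p(A\widetilde m,g)\le\delta\qquad\text{and}\qquad\|m-\widetilde m\|_{L^2}\gtrsim M\eps^\beta.
\]
\item[(iii)] The scale $\widehat\eps:=\eps_{g_\delta}(\delta)$, which is computed from the noisy datum, satisfies
\[
	\widehat\eps\sim\eps\qquad\text{and}\qquad\|m-R_{\widehat\eps}\,g_\delta\|_{L^2}\lesssim M\eps^\beta.
\]
\item[(iv)] If $s\le\alpha$, $\|\chi\|_{\cH^s}\le\sigma\le M$ and $h=\max\{\eps,(\sigma/M)^{1/(\gamma-s)}\}$, then
\[
	\|m-R_h(g_\delta+\chi)\|_{L^2}\lesssim M\eps^\beta+M^{\frac{\alpha-s}{\gamma-s}}\sigma^{\frac\beta{\gamma-s}}.
\]
\end{itemize}
The constants are independent of $m$, $g_\delta$, $\chi$, $M$, $\delta$ and $\sigma$.
\end{theorem}

\begin{proof}
For $0<h\le1$ and $s\le\alpha$, the Fourier definition of the norms gives
\begin{equation}\label{EQ:Split}
	\|(\cI-\Pi_h)v\|_{\cH^\alpha}\le h^\beta\|v\|_{\cH^\gamma},\qquad\|\Pi_hv\|_{\cH^\alpha}\lesssim h^{s-\alpha}\|\Pi_hv\|_{\cH^s}.
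\end{equation}

(i) We have $W_p(g,Am^*)\le2\delta$, and $\Gamma_g(\eps,2\delta)\le2^pM\eps^{\gamma+d/2}$ by~\eqref{EQ:Slack}. Proposition~\ref{PROP:Upper} gives $\|\Pi_\eps(g-Am^*)\|_{L^2}\lesssim M\eps^\gamma$. By~\eqref{EQ:Split} with $s=0$,
\[
	\|m-m^*\|_{L^2}\le\Lambda\|g-Am^*\|_{\cH^\alpha}\lesssim\eps^{-\alpha}M\eps^\gamma+\eps^\beta\|g-Am^*\|_{\cH^\gamma}\lesssim M\eps^\beta.
\]
A minimizer satisfies the hypothesis because $m$ is a competitor.

(ii) Let $h=\eps/2$. By the minimality in~\eqref{EQ:Resolution}, there is an $h$-packing of $g$ of cost at most $\delta^p$ with $B=h^{-\gamma-d/2}\|w\|_{\ell^2}>M$. Take $u$ from Proposition~\ref{PROP:Lower}, and set
\[
	\theta:=cM/B,\qquad\widetilde m:=m+\theta A^{-1}u,
\]
with $c\in(0,1)$ to be chosen. Then $A\widetilde m=(1-\theta)g+\theta(g+u)$ is a probability density. Using~\eqref{EQ:Convex}, we find
\[
	\|\widetilde m-m\|_{\cH^\beta}\lesssim\theta(B+M)\le2cM,\qquad W_p^p(g,A\widetilde m)\lesssim c\,\delta^p.
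\]
Fix $c$, depending only on $d,p,\alpha,\beta,\Lambda$, so that the left-hand sides are at most $M/2$ and $\delta^p$ respectively. Then $\|\widetilde m-m\|_{L^2}\ge\Lambda^{-1}\theta\|u\|_{\cH^\alpha}\gtrsim M\eps^\beta$.

(iii) By Proposition~\ref{PROP:Upper}, $\Gamma_{g_\delta}(\eps,\delta)\lesssim M\eps^{\gamma+d/2}$. Hence $\widehat\eps\lesssim\eps$ by~\eqref{EQ:Criterion}, and $\eps\lesssim\widehat\eps$ by symmetry. For $0<h\le1$, \eqref{EQ:Split} gives
\begin{equation}\label{EQ:Error}
	\|m-R_h(g_\delta+\chi)\|_{L^2}\lesssim Mh^\beta+h^{-\alpha}\|\Pi_h(g-g_\delta)\|_{L^2}+h^{s-\alpha}\|\chi\|_{\cH^s}.
\end{equation}
Take $\chi=0$ and $h=\widehat\eps$. Proposition~\ref{PROP:Upper} with $\mu=g_\delta$ bounds the middle term by a constant times $M\widehat\eps^{\,\beta}$, which proves the claim.

(iv) Here $\eps\le h\le1$, so
\[
	\|\Pi_h(g-g_\delta)\|_{L^2}\le\|\Pi_\eps(g-g_\delta)\|_{L^2}\lesssim M\eps^\gamma\le Mh^\gamma.
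\]
Also $\sigma\le Mh^{\gamma-s}$. Each term on the right of~\eqref{EQ:Error} is therefore $\lesssim Mh^\beta$, and the definition of $h$ gives the stated bound.
\end{proof}

\paragraph{Optimal resolution.} The density $A\widetilde m$ in (ii) is an admissible noisy datum for $m$, and for this datum the unique minimizer of $\Phi_{W_p}$ on $\cM_{2M}$ is $\widetilde m$. Consequently, for \emph{every} $m\in\cM_M$ and \emph{every} $\delta>0$,
\begin{equation}\label{EQ:Two-sided}
	\sup\big\{\|m-m^*\|_{L^2}:\ W_p(g,g_\delta)\le\delta,\ m^*\text{ minimizes $\Phi_{W_p}$ on }\cM_{2M}\big\}\sim M\eps_g(\delta)^\beta.
\end{equation}
Furthermore, any reconstruction method that receives $A\widetilde m$ makes an error $\gtrsim M\eps^\beta$ for one of the two unknowns $m$ and $\widetilde m$. This is the classical two-point argument of optimal recovery~\cite{MiRi}, applied at the given unknown. Taking $g_\delta=g$ in (iv) and letting $\delta\to0$, so that $\eps\to0$ by~\eqref{EQ:Basic} below, we recover~\eqref{EQ:ERY}.

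\begin{remark}\label{RMK:Nonlinear}
The proof of (i) does not need linearity. Let $f$ map a set $\cM$ of unknowns to probability densities, with $\|f(m)\|_{\cH^\gamma}\le\Lambda M$ and $\|m_1-m_2\|_{L^2}\le\Lambda\|f(m_1)-f(m_2)\|_{\cH^\alpha}$ on $\cM$. Then the same argument gives $\|m-m^*\|_{L^2}\lesssim M\eps_{f(m)}(\delta)^\beta$ for all $m,m^*\in\cM$ whose data lie within $W_p$ distance $\delta$ of $g_\delta$.
\end{remark}

\section{Resolution laws for small noise}
\label{SEC:Laws}

We now evaluate $\eps_g(\delta)$ as $\delta\to0$. Unless stated otherwise, constants in this section may also depend on $M$. We write
\[
	b:=h^{\gamma+d/2},\qquad\kappa_1:=1+\gamma+d\Big(\frac1p-\frac12\Big)_+,\qquad\kappa_2:=1+\frac{\gamma+d/2}p.
\]
By~\eqref{EQ:Slack} and~\eqref{EQ:Criterion}, the bound $\Gamma_g(h,\delta)\lesssim b$ implies $\eps_g(\delta)\lesssim h$. Conversely, a single $h$-packing with cost $\lesssim\delta^p$ and $\|w\|_{\ell^2}\gtrsim b$ implies $\eps_g(\delta)\gtrsim h$.

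Let $r=\infty$ if $p\le2$ and $r=2(p-1)/(p-2)$ if $p>2$. Let $N(h)$ be the $\ell^r$ norm of the masses $g(Q)$ of all dyadic cubes of side $h$. In a packing of cost at most $\delta^p$, the fine weights have the form $w_i=t_i\,g(Q_i)^{1-1/p}$ with $\|t\|_{\ell^p}\le\delta/h$. The coarse weights have sum at most $(\delta/h)^p$. H\"older's inequality therefore gives
\begin{equation}\label{EQ:Basic}
	\Gamma_g(h,\delta)\le\frac\delta hN(h)^{1-1/p}+\Big(\frac\delta h\Big)^p,
\end{equation}
where the two terms bound the fine and the coarse weights respectively. The second term equals $(\delta h^{-\kappa_2})^p\,b$. Since $(1-\frac1r)(1-\frac1p)=\frac12-(\frac1p-\frac12)_+$, the first term satisfies
\begin{equation}\label{EQ:Fine}
	\frac\delta hN(h)^{1-1/p}\lesssim\begin{cases}
		\delta h^{-\kappa_1}\,b,&\text{if }N(h)\lesssim h^{d(1-1/r)},\\
		\delta h^{-\kappa_2}\,b,&\text{if }N(h)\lesssim b.
	\end{cases}
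\end{equation}
The first case occurs when $g\in L^r$, because $N(h)\le h^{d(1-1/r)}\|g\|_{L^r}$.

\subsection{Inverse matching with a bounded datum}

\begin{theorem}\label{THM:Bounded}
Let $m\in\cM_M$ and suppose that $g=Am$ is bounded. Then $\eps_g(\delta)\sim\delta^{1/\kappa}$ as $\delta\to0$, with constants that may depend on $g$, where
\begin{equation}\label{EQ:kappa}
	\kappa:=\begin{cases}
		\kappa_1,&\gamma\ge d/2,\\[1ex]
		\max\Big\{1+\gamma,\ \ 1+\dfrac{2\gamma}p,\ \ \Big(\gamma+\dfrac d2\Big)\Big(\dfrac1p+\dfrac1d\Big)\Big\},&\gamma<d/2.
	\end{cases}
\end{equation}
The lower bound also holds for unbounded $g$.
\end{theorem}

\begin{proof}
For the upper bound, take a dyadic $h\le1$ with $\delta^{1/\kappa}\le h<2\delta^{1/\kappa}$. Note that $g\in L^1\cap L^\infty\subset L^r$. If $\gamma\ge d/2$, then $\kappa_1\ge\kappa_2$, and~\eqref{EQ:Basic} and~\eqref{EQ:Fine} give $\Gamma_g(h,\delta)\lesssim b$.

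Let $\gamma<d/2$. The three exponents in~\eqref{EQ:kappa} ensure, in turn, that
\begin{equation}\label{EQ:Three}
	\delta h^{-1-\gamma}\le1,\qquad\delta^ph^{d-p}\le b^2,\qquad\delta^{\frac{2pd}{d+p}}\le b^2.
\end{equation}
Consider a packing with $\sum_ic_i\le\delta^p$. If $p\ge2$, its fine weights have norm $\lesssim\delta h^{-1-\gamma}b\le b$ by~\eqref{EQ:Fine}. If $p<2$, each fine weight satisfies
\[
	w_i^2=c_ih^{-p}w_i^{2-p}g(Q_i)^{p-1}\le c_ih^{-p}g(Q_i)\lesssim c_ih^{d-p},
\]
so their squares sum to $\lesssim b^2$. For a coarse cube, we have $w_i\lesssim\ell_i^d$ and $w_i\le\delta^p\ell_i^{-p}$. Therefore
\[
	w_i^2=c_iw_i\ell_i^{-p}\lesssim c_i\min\{\ell_i^{d-p},\delta^p\ell_i^{-2p}\}\le c_i\cdot\begin{cases}
		h^{d-p},&p\ge d,\\
		\delta^{p(d-p)/(d+p)},&p<d.
	\end{cases}
\]
By~\eqref{EQ:Three}, these squares also sum to $\lesssim b^2$. Hence $\Gamma_g(h,\delta)\lesssim b$.

For the lower bound, the Lebesgue differentiation theorem provides $c>0$ with the following property. For every small dyadic $\ell$, at least $c\ell^{-d}$ dyadic cubes of side $\ell$ satisfy $g(Q)\ge c\ell^d$. Take $n$ such cubes of side $h$, each with weight $c\theta h^d$, where $0<\theta\le1$. This packing has $\|w\|_{\ell^2}\sim\sqrt n\,\theta h^d$ and cost $\lesssim n\theta^ph^{p+d}$. For small $h$, each of the following choices gives $\|w\|_{\ell^2}\sim b$ at cost $\lesssim h^{pk}$:
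\[
\begin{array}{llll}
	\text{any }\gamma:&n\sim h^{-d},&\theta=h^\gamma,&k=1+\gamma;\\[.5ex]
	\gamma\ge d/2:&n=1,&\theta=h^{\gamma-d/2},\quad&k=1+\gamma+d/p-d/2;\\[.5ex]
	\gamma<d/2:\quad&n\sim h^{2\gamma-d},\quad&\theta=1,&k=1+2\gamma/p.
\end{array}
\]
If $\gamma<d/2$, we may also take one such cube of side $\ell\sim b^{1/d}$, with weight $c\ell^d\sim b$. This cube is coarse for small $h$. Its cost is $\sim b^{1+p/d}=h^{pk}$, with $k=(\gamma+d/2)(1/p+1/d)$.

In every case one of these packings has $k=\kappa$. Using it with $h\sim\delta^{1/\kappa}$ gives $\eps_g(\delta)\gtrsim\delta^{1/\kappa}$.
\end{proof}

\begin{remark}
For $p=2$ and $\gamma>d/2$, the influence of the datum is explicit. For all $\delta$ below a threshold depending on $g$ and $M$,
\begin{equation}\label{EQ:Weight}
	\eps_g(\delta)\sim\big(\delta\,\|g\|_{L^\infty}^{1/2}/M\big)^{\frac1{\gamma+1}},
\end{equation}
with constants independent of $g$ and $M$. Indeed, let $h$ be dyadic and comparable to the right-hand side. The first term in~\eqref{EQ:Basic} is at most $\delta h^{d/2-1}\|g\|_{L^\infty}^{1/2}\sim Mb$, and the second is $o(b)$. Conversely, $g$ is continuous, so for small $h$ some cube of side $h$ has mass at least $\|g\|_{L^\infty}h^d/2\ge Mb$. With weight $Mb$, this cube costs at most $2M^2h^{2\gamma+2}/\|g\|_{L^\infty}\sim\delta^2$.
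\end{remark}

\subsection{Inverse matching in the worst case}

Let $\cE(\delta)$ be the smallest error that can be guaranteed on $\cM_M$:
\[
	\cE(\delta):=\inf_R\ \sup\big\{\|m-R(g_\delta)\|_{L^2}:\ m\in\cM_M,\ W_p(Am,g_\delta)\le\delta\big\},
\]
where $R$ runs over all maps from probability measures to $L^2$.

\begin{theorem}\label{THM:Worst}
Let $\kappa_*:=\max\{\kappa_1,\kappa_2\}$ and
\[
	\eps_*(\delta):=\begin{cases}
		\big(\delta\,|\log\delta|^{\frac{p-1}{2p}}\big)^{1/\kappa_*},&\gamma=d/2\text{ and }p\le2,\\[.5ex]
		\delta^{1/\kappa_*},&\text{otherwise}.
	\end{cases}
\]
Then, as $\delta\to0$,
\[
	\sup_{m\in\cM_M}\eps_{Am}(\delta)\sim\eps_*(\delta)\qquad\text{and}\qquad\cE(\delta)\sim\eps_*(\delta)^\beta.
\]
\end{theorem}

\begin{proof}
We show that $\eps_{Am}(\delta)\lesssim\eps_*(\delta)$ on $\cM_M$, and that the reverse inequality holds for some $m\in\cM_{M/2}$, which may depend on $\delta$. The claim about $\cE$ then follows from parts (iii) and (ii) of Theorem~\ref{THM:Main}, since in this case $\widetilde m\in\cM_M$. Fix a dyadic $h\sim\eps_*(\delta)$. We call the case $\gamma=d/2$, $p\le2$ critical.

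\emph{Upper bound.} Outside the critical case, one of two Sobolev embeddings applies. If $\gamma\ge d/2-d/r$, then $\cH^\gamma\subset L^r$, so $N(h)\lesssim h^{d(1-1/r)}$. If $\gamma<d/2-d/r$, then $\cH^\gamma\subset L^{r_0}$ with $1/r_0=1/2-\gamma/d>1/r$. Bounding the $\ell^r$ norm by the $\ell^{r_0}$ norm, we get $N(h)\lesssim h^{d(1-1/r_0)}=b$. In both cases,~\eqref{EQ:Basic} and~\eqref{EQ:Fine} give $\Gamma_g(h,\delta)\lesssim b$.

In the critical case $r=\infty$ and $\kappa_1=\kappa_2=1+d/p$. The Cauchy--Schwarz inequality in the Fourier variable gives
\[
	N(h)\le h^d\|\Pi_hg\|_{L^\infty}+h^{d/2}\|g-\Pi_hg\|_{L^2}\lesssim h^d|\log h|^{1/2}.
\]
Hence $\Gamma_g(h,\delta)/b\lesssim\delta h^{-\kappa_*}|\log h|^{\frac{p-1}{2p}}+(\delta h^{-\kappa_*})^p\lesssim1$.

\emph{Lower bound.} By dilation, we can fix a smooth compactly supported probability density $g_0$ with $\|g_0\|_{\cH^\gamma}\le M/(4\Lambda)$. If $v\ge0$, $\int v\,d\bx\le1$ and $\|v\|_{\cH^\gamma}\le M/(4\Lambda)$, then
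\[
	g:=\Big(1-\int v\,d\bx\Big)g_0+v
\]
satisfies $A^{-1}g\in\cM_{M/2}$. Below, $c>0$ is a small constant independent of $h$.

If $\kappa_1>\kappa_2$, take $v=0$. For $p\le2$ we have $\kappa_1-\kappa_2=(\gamma-d/2)(1-1/p)$, so either $\gamma>d/2$ or $p>2$. In both cases $\kappa\ge\kappa_1$ in~\eqref{EQ:kappa}, and Theorem~\ref{THM:Bounded} gives $\eps_{g_0}(\delta)\gtrsim\delta^{1/\kappa_1}$.

If $\kappa_1\le\kappa_2$ and the case is not critical, take $v=ch^{\gamma-d/2}\eta(\cdot/h)$. Its mass and its $\cH^\gamma$ norm are $\lesssim c$. The cube $[0,h)^d$ has mass at least $cb$. With weight $cb$, it costs at most $ch^pb=ch^{p\kappa_2}\lesssim\delta^p$. Thus $\eps_g(\delta)\gtrsim h$.

In the critical case, write $h=2^{-J}$ and use a dyadic version of Moser's logarithmic profile~\cite{Moser},
\[
	v(\bx):=\frac c{\sqrt J}\sum_{j=1}^J\eta(2^j\bx).
\]
Its mass is $\lesssim c$, and
\[
	|\widehat v(\bxi)|\lesssim\frac c{\sqrt J}\sum_{j=1}^J2^{-jd}(1+2^{-j}|\bxi|)^{-d-1}\lesssim\frac c{\sqrt J}\aver{\bxi}^{-d}\min\{1,2^J/|\bxi|\}.
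\]
It follows that $\|v\|_{\cH^{d/2}}\lesssim c$. The cube $[0,h)^d$ has mass at least $c\sqrt Jh^d$. With weight $cb=ch^d$, it costs at most $ch^{p+d}J^{-(p-1)/2}\lesssim\delta^p$. Again $\eps_g(\delta)\gtrsim h$.
\end{proof}

\paragraph{The quadratic Wasserstein metric.} For $p=2$, the exponents for a fixed bounded datum and for the worst case are, respectively,
\[
	\kappa=\gamma+1+\frac{(d-2)_+(d-2\gamma)_+}{4d},\qquad\kappa_*=\gamma+1+\frac{(d-2\gamma)_+}4.
\]
In the worst case with $\gamma=d/2$, the noise level $\delta$ is replaced by $\delta|\log\delta|^{1/4}$. The prediction~\eqref{EQ:Prediction} therefore holds for a fixed bounded datum if and only if $d\le2$ or $\gamma\ge d/2$. It holds uniformly on $\cM_M$ if and only if $\gamma>d/2$. When $d\ge3$ and $\gamma<d/2$, it fails for \emph{every} $m\in\cM_M$.

For example, if $d=3$ and $\alpha=\beta=1/2$, the predicted resolution is $\delta^{1/2}$. The true resolution is $\delta^{12/25}$ for each bounded datum and $\delta^{4/9}$ in the worst case. The loss for bounded data comes from the coarse cubes. The noise gathers mass into a peak whose height grows as $\delta\to0$, and the linearization does not describe such a peak.

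\begin{remark}
The combination $1/p+1/d$ in~\eqref{EQ:kappa} reflects the same scaling of peaks as the inequalities in~\cite{CiOt,Ledoux}. For $p\le2$ and $\gamma>d/2$, the scale $\delta^{1/\kappa_1}$ agrees with the bandwidth found in~\cite{ChDo} for pointwise estimation at H\"older smoothness $\gamma-d/2$.
\end{remark}

\section{Concluding remarks}
\label{SEC:Concl}

We have shown that the resolution of $W_p$ data matching is governed by two operations on the datum: shifting mass slightly within cubes of the resolution scale, and gathering mass from larger cubes into peaks. Up to constants, no other transport noise is more harmful, and no reconstruction method can overcome these two. The first operation produces the weighted $\dot\cH^{-1}$ behavior of $W_2$ described in~\cite{EnReYa}. The second is nonlinear, and for bounded data it determines the $W_2$ resolution when $d\ge3$ and $\alpha+\beta<d/2$.

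Our analysis concerns finitely smoothing operators, deterministic noise, and solutions that fit the data to the noise level. It does not address the convergence of iterative methods. For nonlinear forward operators we have only the upper bound of Remark~\ref{RMK:Nonlinear}, since a lower bound requires information about the range of the operator.

\end{document}
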